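# Strong Model Selection Consistency in High-dimensional DAG Models with Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee and Lin (2019) proved that a fractional posterior selects a sparse Gaussian directed acyclic graph (DAG) with known ordering when the eigenvalues are bounded and the nonzero Cholesky coefficients are at least of order $\sqrt{\log p/n}$. We obtain the same conclusion, at the same orders of signal and sparsity, without Gaussianity. The data need only finite variances and a small-ball property, and the errors may be skewed, heteroscedastic and mutually dependent. More generally, with $q\in(1,2]$ moments and a fraction $\eta$ of outliers, the minimax signal threshold is of order $(\log p/n+\eta)^{1-1/q}$. It is attained by a generalized posterior that adapts to the sparsity. If the errors are independent, or the kurtosis is bounded, the eigenvalue condition can also be removed. The original posterior is shown to be inconsistent on these classes.

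*MSC:* Primary 62C20; secondary 62F15, 62F35.
*Keywords:* DAG model, Cholesky factor, heavy tails, contamination, strong model selection consistency.

## 1. Introduction

For ordered variables, the zeros of the Cholesky factor of the precision matrix define a DAG, and each row of the factor is the regression of one variable on its predecessors. A posterior has *strong model selection consistency* if its mass on the true DAG tends to one.

Cao, Khare and Ghosh (2019) established this property for DAG-Wishart priors. Lee, Lee and Lin (2019, Theorem 3.1) weakened their conditions by using the empirical sparse Cholesky (ESC) prior. They assume $n$ Gaussian observations in dimension $p$, eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$, at most $s_0\lesssim n/\log p$ parents per vertex, and nonzero coefficients of size at least $C\epsilon_0^{-1}\sqrt{\log p/n}$.

Later work has largely kept the Gaussian model. Zhou and Chang (2023) treated unknown orderings. Gao, Tai and Aragam (2022), Daskalakis, Kandiros and Yao (2025) and Shin et al. (2026) studied sample complexity, conditioning and computation. Nazari and Arashi (2026) allowed monotone transformations of a Gaussian vector, under a stronger signal condition.

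Robust regression does not directly give a non-Gaussian version. The selection results of Ndaoud and Tsybakov (2020) and Pan, Sun and Zhou (2021) allow heavy-tailed noise but use light-tailed designs. In a DAG, the noise of one row enters the design of later rows. Median-of-means methods (Lugosi and Mendelson, 2019) tolerate heavier designs, but thresholding their $\ell_2$ error bounds costs a factor $\sqrt{s_0}$ in the signal.

This paper makes four contributions. First, we prove strong model selection consistency when each error has conditional mean zero and only $q\in(1,2]$ moments, and whole observations may be outliers. For $q=2$ and no outliers, the signal and sparsity conditions have the Gaussian orders. Second, we prove a matching minimax lower bound for every $q$ and contamination level. Third, for independent finite-variance errors, or under bounded kurtosis, we show that order $(s_0+\kappa^{-2})\log p$ observations suffice with no eigenvalue condition, where $\kappa$ measures the weakest partial correlation. Fourth, we show that the ESC posterior fails for Laplace and Student data, so a change of procedure is necessary.

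The gain is in the class of distributions. Our numerical constants are much larger than those of Lee, Lee and Lin (2019), and our posterior is built from a loss in place of a likelihood. The first loss requires a combinatorial search. The second can be computed in polynomial time when the eigenvalues are bounded.

Section 2 sets out the model, the posterior and the parameter class. Section 3 states the results. The proofs follow the references.

## 2. Preliminaries

### 2.1. Norms and Notations

Write $[j]=\{1,\dots,j\}$, $L=\log p$ and $x_+=x\vee0$. For a random variable $Z$, put $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The Euclidean norm is $\|\cdot\|$, and $\iota_j$ is the $j$th unit vector. For a matrix $\mathbf X$, the columns indexed by $S$ form $\mathbf X_S$. Throughout, $q\in(1,2]$ and $K\ge1$ are fixed, and $q'=q/(q-1)$.

### 2.2. Linear DAG Models

Let $X\in\mathbb R^p$ have a law $P$ under which
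$$
X_j=a_j^TX+\xi_j,\qquad \mathbb E(\xi_j\mid X_1,\dots,X_{j-1})=0,\qquad 0<\sigma_j:=\|\xi_j\|_q<\infty. \tag{1}
$$
Here $a_j=(a_{jl})_{l\le p}$ has support $S_{0j}\subseteq[j-1]$, and the true DAG is $S_0=(S_{0j})_{j\le p}$. If $q=2$, the precision matrix is $(I-A)^TD^{-1}(I-A)$, where $A=(a_{jl})$ and $D=\mathrm{diag}(\sigma_j^2)$. Every nondegenerate centered Gaussian law satisfies (1).

We observe $n$ independent draws from $(1-\eta)P+\eta H$, where $H$ is arbitrary. Expectation over the sample is denoted by $\mathbb E_0$. Norms of linear forms $v^TX$ always refer to $P$.

### 2.3. A Robust Loss

Set
$$
m=\lfloor n/2\rfloor,\qquad \vartheta=(2K)^{-q'},\qquad M=32/\vartheta,\qquad \lambda=400q'/\vartheta^3,
$$
and let $R$ be a cap on the number of parents. Split the sample into two halves of size $m$. The second half is the matrix $\mathbf X$ with rows $x_1,\dots,x_m$. The loss for row $j$ is built in four steps.

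*Pilot.* Let $Q(v)$ be $\vartheta^{-1}$ times the $\lceil\vartheta m/2\rceil$th largest value of $|v^Tx|$ over observations $x$ in the first half. Let $\tilde a_j$ minimize $Q(\iota_j-b)$ over vectors $b$ supported on at most $R$ elements of $[j-1]$. Denote the minimum by $\tilde\sigma_j$.

*Pseudo-responses.* For $k\ge1$, put $z_k=kL+\eta m$ and $\tau_{jk}=\tilde\sigma_j(m/z_k)^{1/q}$. Let $y_{jk}\in\mathbb R^m$ have entries $\tilde a_j^Tx_i+\psi(x_{ij}-\tilde a_j^Tx_i)$, where $\psi$ clips to $[-\tau_{jk},\tau_{jk}]$.

*Pruning.* For $V\subseteq[j-1]$, start with $I=[m]$. Delete a nonempty set $J\subseteq I$ whenever some $v$ supported on $V$ satisfies
$$
|v^Tx_i|>M(m/|J|)^{1/q}Q(v)\quad\text{for all } i\in J. \tag{2}
$$
Call the set remaining at termination $I(V)$.

*Instruments.* For $S\subsetneq U\subseteq[j-1]$, let $k=|U\setminus S|$, $V=U\cup\mathrm{supp}(\tilde a_j)$ and
$$
\mathcal W=\{w\in[-1,1]^m:\ w^T\mathbf X_S=0,\ w_i=0\text{ for } i\notin I(V)\}.
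$$
The set $E=\{\mathbf X_{U\setminus S}^Tw:w\in\mathcal W\}\subset\mathbb R^k$ is compact, convex and symmetric. By the volume argument, it is covered by at most $5^k$ translates of $E/2$ centered in $E$. Hence we can choose $\mathcal N\subseteq\mathcal W$ with $|\mathcal N|\le5^k$ such that
$$
\max_{w\in\mathcal N}|w^T\mathbf Xv|\ge\tfrac12\max_{w\in\mathcal W}|w^T\mathbf Xv|\quad\text{for all } v\text{ supported on }U. \tag{3}
$$

All choices follow a fixed measurable rule that uses only the first half and the first $j-1$ columns of $\mathbf X$. Define
$$
Z_j(S,U)=\max_{w\in\mathcal N}\frac{|w^Ty_{jk}|}{\tau_{jk}z_k},\qquad
\ell_j(S)=\max_{U\supsetneq S,\ |U|\le2R}|U\setminus S|\,L\,\{Z_j(S,U)-\lambda\}_+^2 . \tag{4}
$$
The loss is zero if the maximum is empty or $\tilde\sigma_j=0$.

**Remark 2.1.** The pilot is a least quantile estimator (Rousseeuw, 1984), analyzed by the small-ball method (Koltchinskii and Mendelson, 2015). Pseudo-responses go back to Huber (1981), and clipping at a confidence-dependent level follows Catoni (2012) and Bubeck, Cesa-Bianchi and Lugosi (2013). Pruning is a sample version of the exhaustion argument behind the factorization theorem of Nikishin (1970); see also Steinhardt, Charikar and Valiant (2018). We combine these tools with bounded instruments that are exactly orthogonal to the candidate parents. The error of a comparison then depends on the number $k$ of disputed parents, and not on $s_0$.

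### 2.4. $\alpha$-posterior Distribution

The parent sets are independent a priori, with $\pi_j(S)\propto p^{-c_2|S|}$ for $S\subseteq[j-1]$, $|S|\le R$. For $0<\alpha\le1$, let $\pi_\alpha$ be the product over $j$ of
$$
\pi_\alpha(S_j=S\mid\text{data})\propto\pi_j(S)\exp\{-\alpha\ell_j(S)\}. \tag{5}
$$
This is a generalized posterior in the sense of Bissiri, Holmes and Walker (2016). Building its loss from robust tests is in the spirit of Baraud and Birgé (2020). We write $S_A=(S_j)_{j\le p}$.

### 2.5. Parameter Class

Call $S\subseteq[j-1]$ a *competitor* for row $j$ if $|S\setminus S_{0j}|<2|S_{0j}\setminus S|$. Its margin is
$$
\Delta_j(S)=\min_{\mathrm{supp}(b)\subseteq S}\|(a_j-b)^TX\|_q/\sigma_j .
$$
Let $\mathcal P=\mathcal P(q,K,s_0,\eta,C_{\rm bm})$, with $s_0\ge1$, consist of the laws (1) that satisfy the following conditions.

**(B1)** $\|v^TX\|_q\le K\|v^TX\|_1$ for all $v\in\mathbb R^p$.

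**(B2)** $\max_j|S_{0j}|\le s_0$.

**(B3)** For every $j$ and every competitor $S$,
$$
\Delta_j(S)\ge C_{\rm bm}\Big(\frac{|S_{0j}\setminus S|\log p}{n}+\eta\Big)^{1-1/q}.
$$

Condition (B1) holds for Gaussian laws with $K=\sqrt{\pi/2}$. It holds with a dimension-free $K$ for multivariate Laplace laws, and for multivariate Student laws with more than $q$ degrees of freedom. For $q=2$ and independent errors, symmetrization and Khintchine's inequality give (B1) with $K=2\sqrt3\max_j\|\xi_j\|_2/\|\xi_j\|_1$. Thus any fixed centered error law with finite positive variance is allowed. Some condition of this kind is needed, because a variable that vanishes with probability $1-n^{-2}$ is typically zero throughout the sample.

Condition (B3) is an $L^q$ form of the margin used for best subset selection by Wainwright (2009) and Gao and Aragam (2025).

## 3. Main Results

We use the following condition on the hyperparameters.

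**Condition (P).** *$c_2\ge9$ and $R=\lfloor c_3n/\log p\rfloor$, where $c_3>0$ is a sufficiently small constant depending only on $(q,K)$.*

The posterior uses $q$, $K$ and $\eta$. It does not use the sparsity, the signal strength or any eigenvalue.

### 3.1. Strong Model Selection Consistency

**Theorem 3.1 (Strong model selection consistency).** *Assume Condition (P), $s_0\log p\le c_3n$, $\eta\le\vartheta/64$ and*
$$
C_{\rm bm}\ge32\vartheta^{-4}\big\{2\lambda+\sqrt{(c_2+3)/\alpha}\big\}.
$$
*Then, for a universal constant $C$,*
$$
\sup_{P\in\mathcal P}\ \sup_H\ \mathbb E_0\big[\pi_\alpha(S_A\ne S_0\mid\mathrm{data})\big]\le C/p .
$$

**Corollary 3.2.** *Let $q=2$, and suppose that the covariance matrix has eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$. Then Theorem 3.1 holds with (B3) replaced by*
$$
\min_{a_{jl}\ne0}a_{jl}^2\ge\frac{C_{\rm bm}^2}{\epsilon_0^2}\Big(\frac{\log p}{n}+\eta\Big).
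$$

Indeed, $\sigma_j^2\le\epsilon_0^{-1}$, so $\Delta_j(S)^2\ge\epsilon_0^2\sum_{l\notin S}a_{jl}^2$, which gives (B3).

For Gaussian data and $\eta=0$, these are the hypotheses of Theorem 3.1 of Lee, Lee and Lin (2019), up to constants and with the same power of $\epsilon_0$ in the signal condition. Here the sparsity constant does not depend on $\epsilon_0$, and the tolerated fraction of outliers does not depend on $s_0$. Condition (B3) also permits unbounded eigenvalues, as in the star $X_j=X_1+\xi_j$, $j\ge2$, with unit error variances.

### 3.2. Minimax Lower Bound

**Theorem 3.3 (Minimax lower bound).** *Let $p\ge6$, $\log p\le n$, $\eta\le1/2$, $K\ge8$ and $C_{\rm bm}\le1/6$. Every possibly randomized estimator $\widehat S$ satisfies*
$$
\sup_{P\in\mathcal P}\ \sup_H\ \mathbb P_0(\widehat S\ne S_0)\ge1/2 .
$$

A posterior draw is a randomized estimator. Theorems 3.1 and 3.3 therefore show that the signal level in (B3) is optimal up to the value of $C_{\rm bm}$. For $q=2$, the laws used in the proof have covariance eigenvalues in $[1/3,3]$, so Corollary 3.2 also has the optimal order. Without outliers, two moments give the Gaussian threshold and fewer moments do not.

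### 3.3. Strong Model Selection Consistency without Eigenvalue Conditions

Let $q=2$ and $\eta=0$. For $l<j$, define
$$
\omega_{jl}=\frac1{\sigma_l^2}+\sum_{l<k<j}\frac{a_{kl}^2}{\sigma_k^2},\qquad
\kappa^2=\min_{a_{jl}\ne0}\frac{a_{jl}^2}{\sigma_j^2\omega_{jl}} .
$$
The number $\omega_{jl}$ is the $l$th diagonal entry of the precision matrix of $(X_1,\dots,X_{j-1})$. Each ratio in the minimum equals $\varrho^2/(1-\varrho^2)$, where $\varrho$ is the partial correlation of $X_j$ and $X_l$ given the other predecessors of $j$. We assume one of two conditions.

**(C1)** $\|v^TX\|_4\le K\|v^TX\|_2$ for all $v$.

**(C2)** The errors $\xi_1,\dots,\xi_p$ are independent.

Form the differences $(x_{2i-1}-x_{2i})/\sqrt2$. Divide them into $B=\lceil24L\rceil$ blocks, each with two parts of size $N=\lfloor m/(4B)\rfloor$. Rows are processed in order, and $\widehat S_k$ denotes the posterior mode of row $k$.

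For $l<j$, let $\mathcal K$ consist of the $N^2$ largest elements of $\{l\}\cup\{k<j:l\in\widehat S_k\}$, or all of them if there are fewer. Within a block, regress $X_k$ on $X_{\widehat S_k}$ by least squares, separately in each part. Let $c_l=1$. For the other $k\in\mathcal K$, let $-c_k$ be the coefficient of $X_l$ in the first part. In the second part, let $e_k$ be the residual vector and $r$ the vector of values of $X_j-\tilde a_j^TX$. Put
$$
\check a=\tilde a_{jl}+\sum_{k\in\mathcal K}c_k\frac{e_k^Tr}{\|e_k\|^2},\qquad
t=\frac{\sqrt N\,\check a}{\|r\|\big(\sum_{k\in\mathcal K}c_k^2/\|e_k\|^2\big)^{1/2}}, \tag{6}
$$
with $t=0$ if this is undefined. Let $T_{jl}$ be the median of $|t|$ over the blocks. Define $\pi^*_\alpha$ by (5) with the loss
$$
\ell_j^*(S)=L\sum_{l\in[j-1]\setminus S}(T_{jl}-\lambda_*)_+^2,
$$
where $\lambda_*=\lambda_*(K)$ is the constant in Lemma 5.1.

**Theorem 3.4 (Consistency without eigenvalue conditions).** *Assume (1), (B1), (B2), Condition (P), $s_0\log p\le c_3n$, and either (C1) or (C2). There is $C=C(K,\alpha,c_2)$ such that $\kappa^2\ge C\log p/n$ implies*
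$$
\mathbb E_0\big[\pi^*_\alpha(S_A\ne S_0\mid\mathrm{data})\big]\le C/p .
$$
*If every $\tilde a_j$ is replaced by zero, the same bound holds when $\kappa^2\ge C\max_j\{\mathrm{Var}(X_j)/\sigma_j^2\}\log p/n$.*

With zero pilots the procedure runs in polynomial time, because each row of $\pi^*_\alpha$ is a product of Bernoulli laws conditioned on at most $R$ successes. Under bounded eigenvalues, the extra factor is at most $\epsilon_0^{-2}$.

To see the difference from (B3), take unit error variances, $X_s=\xi_s-\sum_{l<s}X_l$ and $X_p=a\sum_{l\le s}X_l+\xi_p$, with $0<a\le1$ and no other edges. Then $\kappa^2\ge a^2/2$ and $\Delta_p(\emptyset)=a$. Condition (B3) requires $a^2\gtrsim s\log p/n$, whereas Theorem 3.4 requires only $a^2\gtrsim\log p/n$.

For Gaussian errors of equal variance, Daskalakis, Kandiros and Yao (2025) recover the parents from order $\tau a_{\min}^{-2}s_0\log(p/s_0)$ observations, where $\tau=1+\max_l\sum_ka_{kl}^2$ and $a_{\min}$ is the smallest nonzero $|a_{jl}|$. Theorem 3.4 needs order $(s_0+\tau a_{\min}^{-2})\log p$.

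The closest statistic to (6) is that of Shin et al. (2026), who subtract indirect effects using residuals from earlier rows. Their Theorem 4.2 is for Gaussian data. It needs only $n\gtrsim s_0+\log p$, but its signal condition involves the largest marginal variance. Correcting a pilot follows Zhang and Zhang (2014), and thresholding medians of corrected estimates follows Ndaoud and Tsybakov (2020).

### 3.4. The ESC Posterior under Misspecified Models

The ESC posterior is a product over rows. Row $j$ gives a set $S$ of size at most $R_j$ the weight
$$
\binom{j-1}{|S|}^{-1}(c_1p^{c_2})^{-|S|}(1+\alpha/\gamma)^{-|S|/2}\,\widehat d_S^{\,-(\alpha n+\nu_0)/2}, \tag{7}
$$
where $\widehat d_S$ is the least squares residual variance. Let $R_j\ge1$, and fix the other hyperparameters.

**Theorem 3.5 (Inconsistency of the ESC posterior).** *Let $n,p\to\infty$ and $\eta=0$. In each case below, the true DAG is empty and its ESC posterior probability tends to zero in probability.*

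*(i) $X=\sqrt W\,G$, with $W\sim\mathrm{Exp}(1)$ independent of $G\sim N_p(0,I)$, $\log p=O(\log n)$, and $\alpha>(c_2+1)/4$.*

*(ii) The coordinates are independent Student variables with $\nu>2$ degrees of freedom, $p\ge n^\nu$ and $\log p=o(n)$. Here $\alpha>0$ and $c_2$ are arbitrary.*

The supplement of Lee, Lee and Lin (2019) reports many false discoveries for multivariate Laplace data with $\alpha$ near one, and leaves the choice of $\alpha$ open. For $c_2=2$, part (i) shows that $\alpha\le3/4$ is necessary. Part (ii) shows that no fixed $\alpha$ protects against polynomial tails.

# Supplementary Material

## 4. Proof of Theorem 3.1

Call a pair $(S,U)$ *relevant* for row $j$ in either of two cases:

- $S=S_{0j}\subsetneq U$ and $|U|\le2R$;
- $S$ is a competitor, $|S|\le R$ and $U=S\cup S_{0j}$.

Work on the events of Lemmas 4.2 and 4.4, which together have probability at least $1-C/p$.

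If $S=S_{0j}$, every instrument satisfies $w^T\mathbf Xa_j=0$. Lemma 4.4 gives $Z_j(S,U)\le\lambda$ for every $U$ in (4). Hence $\ell_j(S_{0j})=0$.

Now let $(S,U)$ be relevant of the second kind, so that $k=|S_{0j}\setminus S|$. By $\ell_1$–$\ell_\infty$ duality,
$$
\max_{w\in\mathcal W}|w^T\mathbf Xa_j|=\min_{\mathrm{supp}(b)\subseteq S}\ \sum_{i\in I(V)}|(a_j-b)^Tx_i| .
$$
Fix $b$. By (8), (9) and Lemma 4.3, at least $(\vartheta-\vartheta/32-\vartheta/8)m\ge\vartheta m/2$ terms of this sum are at least $\vartheta\sigma_j\Delta_j(S)$. So (3) gives
$$
\max_{w\in\mathcal N}|w^T\mathbf Xa_j|\ge\vartheta^2m\sigma_j\Delta_j(S)/4 .
$$
Since $m\ge n/3$ and $q'\ge2$, (10) yields
$$
\tau_{jk}z_k=\tilde\sigma_jm(z_k/m)^{1/q'}\le8\vartheta^{-2}\sigma_jm(kL/n+\eta)^{1/q'} .
$$
By (B3) and Lemma 4.4, $Z_j(S,U)\ge\vartheta^4C_{\rm bm}/32-\lambda$. The choice of $C_{\rm bm}$ then gives $\alpha\ell_j(S)\ge(c_2+3)kL$. Lemma 4.1 and a sum over $j$ finish the proof. ∎

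### 4.1. Lemmas for the proof of Theorem 3.1

**Lemma 4.1.** *Let $|S_{0j}|\le R$ and $c_2\ge9$. Suppose that a nonnegative loss satisfies $\ell_j(S_{0j})=0$, and $\alpha\ell_j(S)\ge(c_2+3)|S_{0j}\setminus S|L$ for every competitor with $|S|\le R$. Then $S_{0j}$ is the unique mode of (5), and its mass is at least $1-2p^{-2}$.*

*Proof.* Put $i=|S\setminus S_{0j}|$ and $k=|S_{0j}\setminus S|$. The posterior ratio of $S$ to $S_{0j}$ is $p^{-c_2(i-k)}e^{-\alpha\ell_j(S)}$. This is at most $p^{-3(i+k)}$: if $i\ge2k$, use $i-k\ge(i+k)/3$, and otherwise use the hypothesis. The ratios for $S\ne S_{0j}$ thus sum to at most $(1+p^{-3})^p-1\le2p^{-2}$. ∎

If $Z=v^TX$ and $\|Z\|_q=1$, then (B1) and Hölder's inequality give
$$
K^{-1}\le\mathbb E|Z|\le(2K)^{-1}+P\{|Z|\ge(2K)^{-1}\}^{1/q'} .
$$
Therefore
$$
P\{|v^TX|\ge\vartheta\|v^TX\|_q\}\ge\vartheta\quad\text{for all }v. \tag{8}
$$

We use the VC inequality in the following form. For a class of sets of VC dimension $d$ and $N$ independent observations, the largest deviation of empirical from true probabilities exceeds $C\sqrt{d/N}+y$ with probability at most $e^{-2Ny^2}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. The sets $\{|v^Tx|\ge u\}$, with $v$ supported on $d$ given coordinates, are unions of two half-spaces and have VC dimension $O(d)$.

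**Lemma 4.2.** *With probability at least $1-2/p$, the empirical measure $P_m$ of each half satisfies*
$$
|P_m\{|v^Tx|\ge u\}-P\{|v^TX|\ge u\}|\le\vartheta/32 \tag{9}
$$
*for all $u\ge0$ and all $v$ with at most $3R$ nonzero entries. If (9) holds for the first half, then for these $v$ and all $j$,*
$$
\|v^TX\|_q\le Q(v)\le4\vartheta^{-2}\|v^TX\|_q,\qquad
\|X_j-\tilde a_j^TX\|_q\le\tilde\sigma_j\le4\vartheta^{-2}\sigma_j . \tag{10}
$$

*Proof.* Contamination changes any probability by at most $\eta\le\vartheta/64$. By the VC inequality and a union bound over supports, the sampling deviation in one half exceeds $\vartheta/64$ with probability at most $p^{3R}e^{-c\vartheta^2m}$. This is at most $1/p$ when $c_3$ is small, since $L\le RL\le c_3n$.

For $v\ne0$, (1) implies $\|v^TX\|_q>0$. By (8) and (9), at least $\vartheta m/2$ observations have $|v^Tx|\ge\vartheta\|v^TX\|_q$. By Markov's inequality and (9), fewer than $\vartheta m/2$ have $|v^Tx|\ge4\|v^TX\|_q/\vartheta$. This proves the bounds on $Q$. The bounds on $\tilde\sigma_j$ follow because $a_j$ is feasible in the definition of the pilot. ∎

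**Lemma 4.3.** *On the event of Lemma 4.2, $|I(V)|\ge(1-\vartheta/8)m$ whenever $|V|\le3R$. Moreover, for $v$ supported on $V$ and $J\subseteq I(V)$,*
$$
\sum_{i\in J}|v^Tx_i|\le Mq'm^{1/q}|J|^{1/q'}Q(v). \tag{11}
$$

*Proof.* Let $J_1,J_2,\dots$ be the deleted sets, which are disjoint. Scale their vectors in (2) so that $Q(v_g)=1$; then $\|v_g^TX\|_q\le1$. Hold the data fixed, take independent random signs $\theta_g$, and put
$$
u=\sum_g\theta_g(|J_g|/m)^{1/q}v_g .
$$
For real numbers $\beta_g$ and $q\le2$, we have $\mathbb E_\theta|\sum\theta_g\beta_g|^q\le(\sum\beta_g^2)^{q/2}\le\sum|\beta_g|^q$. Hence $\mathbb E_\theta\|u^TX\|_q^q\le\sum_g|J_g|/m\le1$.

If $i\in J_g$, the $g$th term of $u^Tx_i$ exceeds $M$ in absolute value. Flipping $\theta_g$ shows that $|u^Tx_i|\ge M$ with probability at least $1/2$. Since $u$ is supported on $V$, (9) gives
$$
\frac1{2m}\sum_g|J_g|\le\mathbb E_\theta P_m\{|u^Tx|\ge M\}\le M^{-q}+\frac\vartheta{32}\le\frac\vartheta{16}.
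$$
This proves the first claim.

At termination, the $g$th largest value of $|v^Tx_i|$ over $i\in I(V)$ is at most $M(m/g)^{1/q}Q(v)$. Summing over $g\le|J|$ gives (11). ∎

**Lemma 4.4.** *With probability at least $1-C/p$, for every $j$, every relevant pair $(S,U)$ and every $w$ in its set $\mathcal N$,*
$$
|w^T(y_{jk}-\mathbf Xa_j)|\le\lambda\tau_{jk}z_k,\qquad k=|U\setminus S| .
$$

*Proof.* Condition on a first half that satisfies (9). Fix $j$ and $k$, and write $\tau=\tau_{jk}$, $z=z_k$ and $h=a_j-\tilde a_j$. Under $P$, the residual $r=X_j-\tilde a_j^TX$ has conditional mean $\mu=h^TX$ given its predecessors. By (10) and Jensen's inequality,
$$
\mathbb E|\mu|^q\le\mathbb E|r|^q\le\tilde\sigma_j^q=\tau^qz/m. \tag{12}
$$

Let $r_i$ and $\mu_i$ be the values of these linear forms at $x_i$. If $x_i$ is drawn from $P$, let $\phi_i$ and $V_i$ be the conditional mean and variance of $\psi(r_i)$ given the first $j-1$ coordinates. If $x_i$ is an outlier, let $\phi_i=\psi(r_i)$ and $V_i=0$. Then
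$$
(y_{jk}-\mathbf Xa_j)_i=\{\psi(r_i)-\phi_i\}+\{\phi_i-\psi(\mu_i)\}+\{\psi(\mu_i)-\mu_i\}. \tag{13}
$$

For a draw from $P$, (12) gives
$$
\mathbb E|\phi_i-\psi(\mu_i)|\le\mathbb E|\psi(r)-r|+\mathbb E|\mu-\psi(\mu)|\le2\tau z/m,
$$
as well as $\mathbb EV_i\le\tau^2z/m$ and $P(|\mu|>\tau)\le z/m$. Including the outliers, each of the variables
$$
|\phi_i-\psi(\mu_i)|/(2\tau),\qquad V_i/\tau^2,\qquad 1\{|\mu_i|>\tau\}
$$
lies in $[0,1]$ and has mean at most $z/m+\eta\le2z/m$. By Chernoff's bound, each of the three sums over $i$ exceeds $8z$ with probability at most $e^{2(e-1)z-8z}\le p^{-4k}$. Suppose that all three sums are at most $8z$. We bound the contributions of the three terms of (13).

For the first term, condition also on the outlier indicators, the outliers, and the first $j-1$ columns of $\mathbf X$. This fixes the instruments and the three sums. The variables $w_i\{\psi(r_i)-\phi_i\}$ are then independent, centered and bounded by $2\tau$, with total variance at most $8\tau^2z$. By Bernstein's inequality, their sum exceeds $30\tau z$ in absolute value with probability at most $2e^{-900z/56}\le2p^{-16k}$.

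The second term contributes at most $16\tau z$, because $|w_i|\le1$.

The third term is nonzero for at most $8z$ indices, and is bounded there by $|\mu_i|$. For a relevant pair, $S_{0j}\subseteq U$, so $h$ is supported on $V=U\cup\mathrm{supp}(\tilde a_j)$. Also $w$ vanishes outside $I(V)$, and $Q(h)\le4\vartheta^{-2}\tilde\sigma_j$. By (11), the contribution is at most
$$
Mq'm^{1/q}(8z)^{1/q'}\cdot4\vartheta^{-2}\tilde\sigma_j\le384q'\vartheta^{-3}\tau z .
$$

The three bounds add up to at most $\lambda\tau z$. For given $j$ and $k$ there are at most $2p^{3k}$ relevant pairs, each with at most $5^k$ instruments. Summing the failure probabilities over these, and then over $j$ and $k$, gives $C/p$. ∎

## 5. Proof of Theorem 3.4

In this section, $c$ and $C$ are positive constants depending only on $K$. The differences $(x_{2i-1}-x_{2i})/\sqrt2$ satisfy (1) with the same coefficients and covariance. They satisfy (B1), and (C1) when it is assumed, with constant $\sqrt2K$. Under (C2), their errors are independent and symmetric. We let $X$ and $\xi$ refer to these differences.

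**Lemma 5.1.** *Compute (6) with the true parent sets and any fixed $\tilde a_j$ supported on $[j-1]$. Let $\rho=\|X_j-\tilde a_j^TX\|_2$. There is $\lambda_*=\lambda_*(K)$ such that, if $N\ge\lambda_*(s_0\vee\kappa^{-2})$, then with probability at least $3/4$,*
$$
|t|\le\lambda_*\ \text{ if } a_{jl}=0,\qquad
|t|\ge\frac{\sqrt N|a_{jl}|}{\lambda_*\rho\sqrt{\omega_{jl}}}-\lambda_*\ \text{ otherwise.}
$$

*Proof.* Rescaling the variables, and the pilot with them, leaves $t$ unchanged. So assume that all $\sigma_k=1$, and replace $\kappa$ by $\min(\kappa,1)$. Write $b_l=1$, $b_k=-a_{kl}$ for $l<k<j$, and $\omega=\omega_{jl}=\sum b_k^2$. Expand $X_j-\tilde a_j^TX=\sum_{k\le j}v_k\xi_k$. Then
$$
\sum_{k\le j}v_k^2=\rho^2,\qquad \sum_{l\le k<j}b_kv_k=a_{jl}-\tilde a_{jl}.
$$

*Step 1: deterministic bounds.* Each child $k$ of $l$ satisfies $\omega_{k+1,l}-\omega_{kl}=b_k^2\ge\kappa^2\omega_{kl}$. This implies $\omega_{k+1,l}\le2b_k^2/\kappa^2$, and hence $\sqrt{\omega_{k+1,l}}-\sqrt{\omega_{kl}}\ge\kappa|b_k|/3$. With all sums restricted to $l\le k<j$, we obtain
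$$
\sum_{k\text{ child of }l}\omega_{kl}\le\frac{\omega}{\kappa^2},\qquad
\sum_k|b_k|\le\frac{3\sqrt\omega}{\kappa},\qquad
\sum_{k\notin\mathcal K}b_k^2\le(1+\kappa^2)^{-N^2}\omega\le\frac\omega N. \tag{14}
$$

*Step 2: small-ball events.* In either part of the block, let $\mathcal F_k$ be generated by the first $k$ columns, and let $\boldsymbol\xi_k=(\xi_{ik})_{i\le N}$ be the error vector. Given $\mathcal F_{k-1}$, its entries are independent and centered.

Let $\Sigma_k$ be the covariance of $X_{S_{0k}}$. Let $Y_i$ be the observations of this vector, $G=\sum_iY_iY_i^T$ and $G_{-i}=G-Y_iY_i^T$. Define
$$
\mathcal E_k=\{G_{-i}\succeq c_0N\Sigma_k\text{ for all }i\}\in\mathcal F_{k-1}.
$$
Apply (8) and the VC inequality to linear forms in $(X_{S_{0k}},X_k)$. For some $c_0=c_0(K)>0$, they show that $\mathcal E_k$ and $\|e_k\|^2\ge c_0N$ hold except with probability $Ce^{-cN}$. The second bound uses the fact that every form $X_k-\beta^TX_{S_{0k}}$ has variance at least one. Likewise $\|r\|^2\ge c_0N\rho^2$ except with probability $e^{-cN}$. Since $|\mathcal K|\le N^2$, all these events hold together with probability at least $0.95$ when $\lambda_*$ is large. Call their intersection $\mathcal E$.

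*Step 3: the first part.* The variables $\delta_k=(c_k-b_k)1_{\mathcal E_k}$, $k\in\mathcal K$, are martingale differences, and $\delta_l=0$. The Sherman–Morrison formula gives $|(G^{-1}Y_i)_l|\le|(G_{-i}^{-1}Y_i)_l|$. Under either (C1) or (C2), $\mathbb E(Z^2\xi_k^2)\le C\,\mathbb EZ^2$ for linear forms $Z$ in the predecessors of $k$. Conditioning on the rows other than $i$, we get
$$
\mathbb E\delta_k^2\le\sum_i\mathbb E\big[1\{G_{-i}\succeq c_0N\Sigma_k\}(G_{-i}^{-1}Y_i)_l^2\,\xi_{ik}^2\big]
\le\frac{C(\Sigma_k^{-1})_{ll}}N\le\frac{C\omega_{kl}}N .
$$
By (14) and $\omega_{kl}\le b_k^2/\kappa^2$,
$$
\mathbb E\Big(\sum\delta_kv_k\Big)^2\le\frac{C\omega\rho^2}N,\qquad
\mathbb E\sum\delta_k^2\le\frac{C\omega}{N\kappa^2},\qquad
\mathbb E\sum|\delta_k|\le C\sqrt{N\omega}.
$$
Use Markov's inequality and (14) again. For large $\lambda_*$, on $\mathcal E$ and outside an event of probability $0.05$,
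$$
\Big|\tilde a_{jl}+\sum_{\mathcal K}c_kv_k-a_{jl}\Big|\le C\rho\sqrt{\frac\omega N},\qquad
\frac\omega4\le\sum_{\mathcal K}c_k^2\le4\omega,\qquad
\sum_{\mathcal K}|c_k|\le C\sqrt{N\omega}. \tag{15}
$$
From now on, condition on a first part that satisfies (15).

*Step 4: a second-moment bound.* In the second part, $e_k=\Pi_k\boldsymbol\xi_k$, where $\Pi_k$ projects onto the orthogonal complement of the parent columns. Thus $e_k^T\boldsymbol\xi_k=\|e_k\|^2$, and
$$
\check a=\tilde a_{jl}+\sum_{\mathcal K}c_kv_k+\sum_{\mathcal K}\frac{c_kO_k}{\|e_k\|^2},\qquad O_k=e_k^T(r-v_k\boldsymbol\xi_k). \tag{16}
$$

Consider weights with $|\gamma_k|\le g_k1_{\mathcal E_k}$, where the $g_k$ are deterministic and vanish outside $\mathcal K$. Under (C1), let $\gamma_k$ be $\mathcal F_{k-1}$-measurable. Under (C2), it may also depend on $\|e_k\|$. We claim that
$$
\Big\|\sum_k\gamma_kO_k\Big\|_2\le C\rho\sqrt N\,\|g\|. \tag{17}
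$$
In both cases $f_k=\gamma_ke_k$ is a martingale difference; under (C2) this follows from symmetry. Put $W_k=\sum_{u<k}v_u\boldsymbol\xi_u$ and $F_k=\sum_{u<k}f_u$. Then
$$
\sum_k\gamma_kO_k=\sum_kf_k^TW_k+\sum_{k\le j}v_k\boldsymbol\xi_k^TF_k,
$$
and each sum on the right has orthogonal terms. It therefore suffices to show
$$
\mathbb E(f_k^TW_k)^2\le CNg_k^2\rho^2,\qquad \mathbb E(\boldsymbol\xi_k^TF_k)^2\le CN\|g\|^2. \tag{18}
$$

Under (C2), independence bounds the left sides by $g_k^2\,\mathbb E\|W_k\|^2$ and $\mathbb E\|F_k\|^2=\sum_{u<k}\mathbb E\|f_u\|^2$, respectively. This gives (18).

Under (C1), let $W$ be the data vector of a linear form with variance $\varsigma^2$. Let $\widehat\beta_{-i}$ be its least squares coefficient on the parents of $k$, computed without row $i$. On $\mathcal E_k$, the leave-one-out formula gives $|(\Pi_kW)_i|\le|W_i-\widehat\beta_{-i}^TY_i|$. When $G_{-i}\succeq c_0N\Sigma_k$,
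$$
\widehat\beta_{-i}^T\Sigma_k\widehat\beta_{-i}\le\sum_{u\ne i}W_u^2/(c_0N).
$$
Conditioning on the other rows and using (C1) gives $\|1_{\mathcal E_k}(\Pi_kW)_i\|_4\le C\varsigma$.

Take $W=W_k$. Conditional independence and Cauchy–Schwarz give
$$
\mathbb E(f_k^TW_k)^2\le g_k^2\sum_i\mathbb E\big[1_{\mathcal E_k}\xi_{ik}^2(\Pi_kW_k)_i^2\big]\le CNg_k^2\rho^2 .
$$
Taking $W=\boldsymbol\xi_k$ gives $\|(f_k)_i\|_4\le Cg_k$. Burkholder's and Minkowski's inequalities then give $\|(F_k)_i\|_4^2\le C\sum_u\|(f_u)_i\|_4^2\le C\|g\|^2$. The second bound in (18) follows by the same Cauchy–Schwarz step. This proves (17).

*Step 5: the last sum in (16).* Under (C2), apply (17) with $\gamma_k=c_k1_{\mathcal E_k}/(\|e_k\|^2\vee c_0N)$. On $\mathcal E$, the last sum in (16) equals $\sum\gamma_kO_k$, whose $L^2$ norm is at most $C\rho\sqrt{\omega/N}$.

Under (C1), let $D_k=\mathbb E(\|e_k\|^2\mid\mathcal F_{k-1})$ and use $\gamma_k=c_k1_{\mathcal E_k}/(D_k\vee c_0N)$. The same bound holds for $\sum\gamma_kO_k$, and it remains to control the change of denominator. The rows of $\Pi_k$ have norm at most one, so expanding the quadratic form gives
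$$
\mathrm{Var}(\|e_k\|^2\mid\mathcal F_{k-1})\le3\sum_i\mathbb E(\xi_{ik}^4\mid\mathcal F_{k-1}).
$$
Hence $\mathbb E(\|e_k\|^2-D_k)^2\le CN$. On $\mathcal E$, the change of denominator costs at most
$$
(c_0N)^{-2}\sum_{\mathcal K}|c_k|\,1_{\mathcal E_k}|O_k|\,\big|\|e_k\|^2-D_k\big| .
$$
By Cauchy–Schwarz, (17) with a single term, and (15), this has expectation at most $C\rho N^{-1}\sum|c_k|\le C\rho\sqrt{\omega/N}$.

In both cases, on $\mathcal E$ and outside an event of probability $0.05$,
$$
|\check a-a_{jl}|\le C\rho\sqrt{\omega/N}. \tag{19}
$$

*Step 6: the denominator of $t$.* On $\mathcal E$, Cauchy–Schwarz and (15) give
$$
\frac{(\sum c_k^2)^2}{\sum c_k^2\|\boldsymbol\xi_k\|^2}\le\sum\frac{c_k^2}{\|e_k\|^2}\le\frac{4\omega}{c_0N}.
$$
By Markov's inequality, $\sum c_k^2\|\boldsymbol\xi_k\|^2\le CN\omega$ and $\|r\|^2\le CN\rho^2$, except with probability $0.05$. The denominator of $t$ then lies between $c\rho\sqrt\omega$ and $C\rho\sqrt\omega$. Together with (19), this proves the lemma. ∎

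*Proof of Theorem 3.4.* Condition on a first half that satisfies (9), so that $\rho\le4\vartheta^{-2}\sigma_j$ in every row. We have $N\ge cn/L$. So Lemma 5.1 applies when $c_3$ is small and the constant in the signal condition is large.

First compute all the statistics with the true parent sets. For each $(j,l)$, Hoeffding's inequality shows that the conclusion of Lemma 5.1 holds in more than half of the blocks, except with probability $e^{-B/8}\le p^{-3}$. Thus, with probability at least $1-1/p$, every non-edge has $T_{jl}\le\lambda_*$ and every edge has
$$
T_{jl}\ge c\sqrt N\kappa-\lambda_*\ge\lambda_*+\sqrt{(c_2+3)/\alpha}.
$$
The resulting losses $\ell_j^*$ satisfy the hypotheses of Lemma 4.1.

On this event, induction on $j$ shows that the actual procedure has $\widehat S_k=S_{0k}$ for all $k<j$, and so computes exactly these statistics. Lemma 4.1 gives the result. With zero pilots, the same argument applies with $\rho^2=\mathrm{Var}(X_j)$. ∎

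## 6. Proofs of Lower Bounds

*Proof of Theorem 3.3.* We adapt the rare-spike construction from heavy-tailed mean estimation (Devroye et al., 2016). Put $\delta=\{L/(2n)\}\vee\eta\le1/2$. Under $P_0$, all coordinates are independent random signs. Under $P_l$, for $1\le l<p$, the last coordinate is replaced by $\delta^{-1/q}X_l$ with probability $\delta$, independently of the signs.

The law $P_l$ satisfies (1) with the single nonzero coefficient $a_{pl}=\delta^{1/q'}$. Moreover, $\|X_p\|_q\le2$ and $\sigma_p\le3$. The triangle and Khintchine inequalities give
$$
\|v^TX\|_q\le\sqrt5\|v\|,\qquad \|v^TX\|_1\ge(1-\delta)\|v\|/\sqrt3,
$$
so (B1) holds with $K=8$. If $l\notin S$, Jensen's inequality conditional on $X_l$ gives
$$
\Delta_p(S)\ge\delta^{1/q'}/3\ge(L/n+\eta)^{1/q'}/6 .
$$
Hence every $P_l$, including $P_0$, belongs to $\mathcal P$.

Suppose that $\delta=\eta$. Then $P_1$ is an $\eta$-contamination both of $P_0$ and of itself. The two graphs differ, so one of the two error probabilities is at least $1/2$.

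Otherwise $\delta=L/(2n)$, and we take $H=P_l$. Let $P_*$ be the law in which the spike has an independent random sign. If the sample contains $J$ spikes, then $dP_l^{\otimes n}/dP_*^{\otimes n}\le2^J$. Therefore
$$
\sum_{l=1}^{p-1}P_l^{\otimes n}(\widehat S\text{ is the graph of }P_l)\le\mathbb E_*2^J=(1+\delta)^n\le\sqrt p .
$$
Some term is at most $\sqrt p/(p-1)\le1/2$. ∎

*Proof of Theorem 3.5.* Let $\widehat\rho_{jl}$ be the uncentered sample correlation of columns $j$ and $l$. By (7), the posterior odds of $\{l\}$ against $\emptyset$ in row $j$ are at least
$$
c\,p^{-c_2-1}\exp(\alpha n\widehat\rho_{jl}^{\,2}/2). \tag{20}
$$
It suffices to show that the maximum of (20) over pairs diverges in probability.

(i) Condition on $W_1,\dots,W_n$ and on the first $\lfloor p/2\rfloor$ columns of the Gaussian matrix $(G_{il})$. The variables
$$
n^{-1/2}\sum_iW_iG_{il}G_{ij},\qquad l\le p/2<j,
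$$
are then centered and jointly Gaussian, and independent across $j$. For fixed $j$, their covariances are $n^{-1}\sum_iW_i^2G_{il}G_{il'}$.

All moments are finite and $p$ is at most polynomial in $n$. So these covariances equal $2\cdot1\{l=l'\}+o_P(1)$ uniformly, and all squared column norms equal $n\{1+o_P(1)\}$ uniformly. By Slepian's inequality, comparison with about $p^2/4$ equicorrelated normal variables of vanishing correlation gives
$$
\max_{j,l}n\widehat\rho_{jl}^{\,2}\ge\{8-o_P(1)\}\log p .
$$
The maximum of (20) is therefore at least $p^{4\alpha-c_2-1-o_P(1)}$, which diverges.

(ii) A Student variable exceeds $n^{3/4}$ with probability at least $cn^{-3\nu/4}$. Since $p\ge n^\nu$, the first observation has two such coordinates with probability tending to one. Choose the first two. The other entries of these columns are independent of this choice, so their sums of squares are $O_P(n)$. The sample correlation of the two columns therefore tends to one. As $\log p=o(n)$, (20) diverges. ∎
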